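# Minimax theory of least squares with intermittent communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** When gradient noise has bounded variance, parallel workers can optimize a quadratic at the optimal rate while communicating only once. This result does not cover least squares, whose gradient noise grows with the loss. We determine the minimax error of quadratic optimization under such multiplicative noise, up to universal constants, for $M$ workers that take $K$ local steps in each of $R\ge3$ rounds. Communication is no longer free. For large $K$ it costs an error of order $1/(KR^2\log M)$, and the logarithm is exact. The optimal method has every worker compute a very noisy but unbiased polynomial preconditioner, averages these, and applies momentum on the server. The matching lower bound holds for all randomized algorithms. In particular, linear speedup on realizable problems takes $\Theta(M/\log M)$ rounds.

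## 1 Introduction

Large training jobs are spread over many workers, and exchanging parameters is often slower than computing gradients. The intermittent communication model isolates this cost. Each of $M$ workers computes $K$ stochastic gradients in sequence, the workers communicate, and this repeats for $R$ rounds.

Two results describe this model when the gradient variance is uniformly bounded. For quadratic objectives, accelerated Local SGD is minimax optimal, and its error does not depend on how often the workers communicate [1]. For general smooth convex objectives, no method beats the better of accelerated minibatch SGD and a single worker, up to logarithmic factors in $M$ [2].

Neither result covers least squares. Its random Hessians violate the variance assumption of [1]. The hard instance of [2] is not built from smooth convex sample losses, and that work leaves open what such structure allows.

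Partial answers are known. Accelerated minibatch SGD tolerates multiplicative noise [3], and so does averaging of independent runs [4]. Variance reduction makes local steps useful [5, 6], and stochastic Hessian-vector products have been used for the same purpose [7]. The closest result is that of Lee et al. [5] for finite sums. They show that the number of rounds is the square root of the condition number divided by the local sample size, up to logarithms and within a restricted class of methods. Novoselov et al. [8] study intermittent communication under interpolation for general convex objectives and several oracle models. To our knowledge the exact rate for least squares was unknown, as was whether more workers can reduce the optimization error in addition to the statistical error.

In this work we determine that rate. Let $L$ be the smoothness, $B$ the norm of the solution, and $\rho$ and $\sigma^2$ the multiplicative and additive noise levels. When $R\ge3$ and $K\ge(\rho/L)\log_2 2M$, the minimax error is, up to constants, the smaller of $LB^2$ and

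$$
\frac{LB^2}{K^2R^2}+\frac{\rho B^2}{KR^2\log 2M}+\frac{\rho B^2}{MKR}+\frac{\sigma B}{\sqrt{MKR}}. \tag{1}
$$

Theorem 2 gives the formula for every $K$. Our results are as follows:

- One method attains the rate with one gradient per sample and one averaged vector per round. The factor $1/(KR^2)$ is the analogue of the rate in [5]. Instead of losing logarithmic factors on it, we gain a factor $\log M$.
- No randomized algorithm does better, even with unlimited messages.
- For strongly convex realizable problems, we determine the optimal rate of linear convergence up to a constant in the exponent.

## 2 Basics of distributed least squares

Write $\|v\|_Q^2=v^\top Qv$. The symbols $\lesssim$ and $\asymp$ hide universal constants, and $c,C$ denote such constants. The objective is the excess risk

$$
F(x)=\tfrac12\|x-x^*\|_H^2,\qquad 0\preceq H\preceq LI,\qquad \|x^*\|\le B .
$$

A query at any $x\in\mathbb R^d$ draws a fresh independent sample and returns $g(x)$ with

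$$
\mathbb E\,g(x)=H(x-x^*),\qquad \mathbb E\|g(x)-\mathbb E\,g(x)\|^2\le\sigma^2+\rho\|x-x^*\|_H^2 . \tag{2}
$$

We take $L,B,\rho>0$ and $\sigma\ge0$ as known.

The main example is the least squares loss $\frac12\|Xx-y\|^2$, with one or several outputs. Here $H=\mathbb E\,X^\top X$ and $g(x)=X^\top(Xx-y)$. Condition (2) holds if $\mathbb E(X^\top X)^2\preceq\frac\rho2H$ and $\mathbb E\|g(x^*)\|^2\le\sigma^2/2$. Our upper bounds use only (2), and our lower bounds use least squares instances.

In each round, every worker makes $K$ queries. A query may depend on all answers from earlier rounds, on that worker's earlier answers in the current round, and on a shared random seed. The output $\hat x$ may depend on everything. There are $N=MKR$ queries in total. The minimax error is

$$
\mathcal E^*=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\,F(\hat x).
$$

We need one fact about sequential optimization. It combines the standard analyses of accelerated SGD under additive noise [9], interpolation [3] and strong growth [10]. Given $T$, $\epsilon>0$ and $\chi\ge1$, set $a_t=\frac{2t}{\epsilon T(T+1)}$ and $W_t=a_1+\dots+a_t$. Start from $u_0=w_0$ and iterate

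$$
y_t=\frac{W_{t-1}u_{t-1}+a_tw_{t-1}}{W_t},\qquad w_t=w_{t-1}-a_tg_t,\qquad u_t=y_t-\frac{\chi a_t^2}{W_t}g_t . \tag{3}
$$

**Lemma 1.** *Let $\Phi(u)=\frac12\|u-u^*\|_Q^2$ with $0\preceq Q\preceq\beta I$. Suppose that, given the past, $g_t$ has mean $\nabla\Phi(y_t)$ and*

$$
\mathbb E\|g_t\|^2\le\chi\|\nabla\Phi(y_t)\|^2+r\|y_t-u^*\|_Q^2+\tau^2 .
$$

*If $\epsilon\ge\max\{4\chi^2\beta/T^2,\ 4r/T\}$, then*

$$
\mathbb E\|u_T-u^*\|_Q^2\le\epsilon\|u_0-u^*\|^2+\frac{4\tau^2}{\epsilon T}.
$$

*When $\chi=1$, the same bound holds for $\epsilon\,\mathbb E\|u_T-u^*\|^2$.*

A proof is in Appendix A.1. The lemma gives the two usual baselines. Minibatching and averaging of independent runs have errors of order at most

$$
\frac{LB^2}{R^2}+\frac{\rho B^2}{N}+\frac{\sigma B}{\sqrt N}
\qquad\text{and}\qquad
\frac{LB^2}{K^2R^2}+\frac{\rho B^2}{KR}+\frac{\sigma B}{\sqrt N},
$$

respectively. Both can be polynomially larger than (1) on the same problem.

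## 3 The minimax rate

The rate is governed by a depth $J$ and an effective smoothness $\Lambda$:

$$
\nu_j=\max\Big\{1,\frac{j\rho}{KL}\Big\},\qquad J=\max\big\{j\in\{1,\dots,K\}:(2\nu_j)^{j-1}\le M\big\},
$$

$$
\Lambda=\frac L{K^2}+\min\Big\{\frac L{J^2},\frac\rho{KJ}\Big\}.
$$

**Theorem 2.** *For all $M,K\ge1$ and $R\ge3$,*

$$
\mathcal E^*\asymp\min\Big\{LB^2,\ \frac{\Lambda B^2}{R^2}+\frac{\rho B^2}{N}+\frac{\sigma B}{\sqrt N}\Big\}.
$$

*The lower bound holds for every $R\ge1$.*

The upper bound is proved in Appendix A and the lower bound in Appendix B.

If $K\ge(\rho/L)\log_22M$, then $J=\min\{K,\lfloor\log_22M\rfloor\}$, which gives (1). Letting $\rho\to0$ recovers the rate of [1]. For realizable problems with $\sigma=0$, $\rho=L$ and $K\ge\log_22M$, the theorem reads

$$
\mathcal E^*\asymp\frac{LB^2}{KR^2\log2M}+\frac{LB^2}{N}.
$$

The workers therefore match one machine that processes all $N$ samples exactly when $R\gtrsim M/\log 2M$.

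### 3.1 Averaging can replace sequential steps

The method is built around a procedure that applies a preconditioner to a shared vector $v$ in one round. It has four parts.

1. **Products.** One query far from the origin gives an unbiased estimate of $Hv$ with negligible additive noise.
2. **Inner solver.** About $K/J$ steps of (3) solve a system in $H+\theta I$ to constant accuracy, for $\theta$ of order $J^2\Lambda$. The mean of this solver is a polynomial $s(H)$. The matrix $G=s(H)H$ then has its spectrum in $[0,1]$.
3. **Local polynomial.** Each worker alternates products and inner solves to estimate $\phi(G)s(H)v$ without bias. The polynomial $\phi$ has degree at most $J/7$ and behaves like $1/(t+J^{-2})$.
4. **Averaging.** Our bound on one worker's variance is exponential in the degree. The definition of $J$ ensures that averaging over $M$ workers cancels it.

Products of sampled Hessians were used to estimate matrix polynomials in [11]. The view that an outer method acts on the effective spectrum of an inner one appears in [12, 13], and [13] shows that averaging preserves this spectrum while dividing the noise by the number of workers. Accepting exponential variance in exchange for polynomial degree is a known device in statistical estimation [14, 15].

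**Proposition 3.** *Let $n=2+\lfloor(J-1)/7\rfloor$, $\lambda\ge2^{17}\Lambda$, $\theta=n^2\lambda$ and $A=H+\theta I$. In one round, the workers can map any shared vector $v$ to a random vector $\hat P(v)$ with mean $Pv$. Here $P$ is a polynomial in $H$ that does not depend on $v$, and:*

*(a) $\frac1{30}(H+\lambda I)^{-1}\preceq P\preceq I/\lambda$ and $PH\preceq I$.*

*(b) $\|(I-PH)e\|^2_{H+\lambda I}\le4n^{-2}\|e\|_A^2$ for every $e$.*

*(c) $\mathbb E\|\hat P(v)-Pv\|_A^2\le324\,n^{-4}\|v\|_{A^{-1}}^2$.*

The full method spends three rounds on a warm start. The server then runs (3), using two rounds per step: one to form a minibatch gradient and one to precondition it.

The noise in (c) is proportional to the input, and that input has already been averaged over $MK$ samples. For this reason the variance of the local polynomial does not inflate the statistical error.

### 3.2 No method outruns the luckiest worker

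The hard instance has a sample that is zero with probability $1-p$. With probability $p$ the sample is *awake*, and the query returns the exact gradient divided by $p$. Progress in a round is then limited by the worker with the most awake samples. For a suitable $p$, that worker has $O(J)$ of them on average.

Bounding progress by the luckiest worker follows [2]. Their argument against randomized algorithms uses flat regions of the objective, which a quadratic does not have. We instead prove a parallel variant of the reduction from adaptive queries to Krylov methods of [16].

This instance has many outputs per sample. For ordinary regression with one output, the same term is unavoidable for *span methods*, whose queries and output lie in the span of the answers available to them. This class contains Local SGD, its variants with server momentum, and our method.

**Proposition 4.** *If $K\ge9RJ^2$, there is a realizable single-output least squares instance satisfying (2) on which every span method has*

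$$
\mathbb E\,F(\hat x)\gtrsim\min\Big\{\frac L{J^2},\frac\rho{KJ}\Big\}\frac{B^2}{R^2}.
$$

The proof is in Appendix B.3.

## 4 Linear convergence under interpolation

The same quantity $\Lambda$ controls strongly convex problems.

**Theorem 5.** *Let $\sigma=0$ and restrict to $H\succeq\mu I$, where $0<\mu\le\Lambda/8$. Put*

$$
R_0=\sqrt{\Lambda/\mu}+\frac{\rho}{\mu MK}.
$$

*For every $R\ge1$, the minimax value of $\mathbb E\|\hat x-x^*\|^2$ lies between $cB^2e^{-CR/R_0}$ and $CB^2e^{-cR/R_0}$.*

The proof is in Appendix C. For example, take $\rho=L$, $\kappa=L/\mu$ and $K\ge\log_22M$. Reducing the error by a small factor $\varepsilon$ then takes

$$
\Theta\Big(\Big(\sqrt{\frac{\kappa}{K\log2M}}+\frac\kappa{MK}\Big)\log\frac1\varepsilon\Big)
$$

rounds. The first term keeps decreasing with $M$ after the second has become negligible.

## 5 Discussion

Least squares behaves differently from both settings that were understood under bounded variance. Communication matters, unlike in [1], and combining local steps with parallelism beats both baselines, unlike in [2]. Extra workers reduce the optimization error as well as the statistical error, because their averaging pays for a local polynomial of higher degree.

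Several cases remain open. For $R\le2$ we prove only the lower bound of Theorem 2. For single-output regression our lower bound is limited to span methods, since a gradient can reveal its feature vector and unlimited messages can then convey the data.

The method also relies on the Hessian being fixed and on queries far from the origin. A worker that holds its sample can avoid such queries by computing $X^\top Xv$ directly. We have not optimized the constants, and the gain from $\log M$ needs a very large $M$ to outweigh them.

## A Analysis of the method

### A.1 Proof of Lemma 1

Translate so that $u^*=0$. We have $W_T=1/\epsilon$, $a_t\le2/(\epsilon T)$ and $a_t^2/W_t\le4/(\epsilon T^2)$. Hence $2ra_t\le1$ and $\chi^2\beta a_t^2/W_t\le1$.

Let $V_t=W_t\Phi(u_t)+\frac12\|w_t\|^2$ and $h=\nabla\Phi(y_t)$. Smoothness gives

$$
W_t\Phi(u_t)\le W_t\Phi(y_t)-\chi a_t^2\langle h,g_t\rangle+\tfrac12a_t^2\|g_t\|^2 .
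$$

Expand $\frac12\|w_t\|^2$ and take the conditional expectation. The terms in $\|h\|^2$ cancel, leaving

$$
\mathbb E\,V_t\le W_t\Phi(y_t)+\tfrac12\|w_{t-1}\|^2-a_t\langle h,w_{t-1}\rangle+a_t^2\big(2r\Phi(y_t)+\tau^2\big).
$$

Now $a_tw_{t-1}=a_ty_t+W_{t-1}(y_t-u_{t-1})$ and $\langle h,y_t\rangle=2\Phi(y_t)$. By convexity,

$$
-a_t\langle h,w_{t-1}\rangle\le-2a_t\Phi(y_t)+W_{t-1}\big(\Phi(u_{t-1})-\Phi(y_t)\big).
$$

Therefore

$$
\mathbb E\,V_t\le V_{t-1}-a_t(1-2ra_t)\Phi(y_t)+a_t^2\tau^2\le V_{t-1}+a_t^2\tau^2.
$$

Since $\sum_ta_t^2\le a_TW_T\le2/(\epsilon^2T)$, every $t\le T$ satisfies

$$
2\epsilon\,\mathbb E\,V_t\le\epsilon\|u_0\|^2+\frac{4\tau^2}{\epsilon T}.
$$

Taking $t=T$ proves the first claim. The same inequality bounds each $\epsilon\,\mathbb E\|w_t\|^2$. When $\chi=1$ we have $u_T=\sum_ta_tw_t/W_T$, and convexity proves the second claim. ∎

### A.2 Parameters, products and the inner solver

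Let $n,\lambda,\theta,A$ be as in Proposition 3, and put

$$
b=\lfloor K/J\rfloor,\qquad\gamma=1+\frac\rho{b\theta}.
$$

Then $1/b\le2J/K$ and $(2n-3)b\le Jb\le K$. Since $n\ge J/7$,

$$
\theta\ge2048J^2\Lambda=2048\Big(\frac{LJ^2}{K^2}+\min\Big\{L,\frac{\rho J}K\Big\}\Big).
$$

This has two consequences. First,

$$
\theta\ge2L\quad\text{or}\quad\theta\ge512\Big(\frac L{b^2}+\frac\rho b\Big). \tag{4}
$$

Second, $\rho/(b\theta)\le\nu_J$, so $\gamma\le2\nu_J$ and $36\gamma\le(2\nu_J)^7$. As $7(n-2)\le J-1$, the definition of $J$ gives

$$
(36\gamma)^{n-2}\le M. \tag{5}
$$

**Products.** Set $\hat H(0)=0$. For $v\ne0$, draw a uniform sign $\delta$ and set

$$
\hat H(v)=\frac{\delta}{\alpha}\,g(\delta\alpha v),\qquad\alpha^2=\frac{\sigma^2+(L+\rho)LB^2}{\rho\Lambda\|v\|^2}.
$$

Given $\delta$, the mean is $Hv-\delta Hx^*/\alpha$. So $\mathbb E\hat H(v)=Hv$. Averaging (2) over $\delta$ gives

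$$
\mathbb E\|\hat H(v)-Hv\|^2\le\rho\|v\|_H^2+\frac{\sigma^2+\rho\|x^*\|_H^2+\|Hx^*\|^2}{\alpha^2}\le\rho\|v\|^2_{H+\Lambda I}\le\rho\|v\|_A^2 . \tag{6}
$$

**Inner solver.** We construct a random map $S$ that uses at most $b$ queries, and a polynomial $s$, such that

$$
\mathbb E\,S(v)=s(H)v,\qquad\tfrac13A^{-1}\preceq s(H)\preceq A^{-1},\qquad\mathbb E\|S(v)\|_A^2\le\|v\|_{A^{-1}}^2 . \tag{7}
$$

Let $u^*=A^{-1}v$. We first find $u$ with $\mathbb E\|u-u^*\|_A^2\le\frac14\|u^*\|_A^2$.

If $\theta\ge2L$, take $u=v/\theta$. Otherwise run (3) from zero with $T=b$, $\chi=1$, $\epsilon=\theta/8$ and gradient estimates $\hat H(y)+\theta y-v$. By (4) and (6), Lemma 1 applies with $Q=A$, $\beta=3L$, $r=2\rho$ and $\tau^2=2\rho\|u^*\|_A^2$. It gives

$$
\mathbb E\|u-u^*\|_A^2\le\frac\theta8\|u^*\|^2+\frac{64\rho}{\theta b}\|u^*\|_A^2\le\tfrac14\|u^*\|_A^2 .
$$

Set $S(v)=\frac23u$. The iteration has fixed coefficients and unbiased products, so its mean is $s(H)v$ for a polynomial $s$. Jensen's inequality, applied with $v$ an eigenvector of $H$, gives the middle part of (7). The triangle inequality in mean square gives the last part.

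### A.3 The local polynomial

Let $\mathsf T_n$ be the Chebyshev polynomial of degree $n$. Define

$$
\psi(t)=\frac{1-\mathsf T_n(1-2t)}{2n^2t},\qquad\phi(t)=\frac{1-\psi(t)}t=\sum_{i=0}^{n-2}c_it^i .
$$

We claim that for $t\in(0,1]$,

$$
0\le\psi(t)\le\min\Big\{1,\frac1{n^2t}\Big\},\qquad\frac1{10}\min\Big\{\frac1t,n^2\Big\}\le\phi(t)\le\min\Big\{\frac1t,n^2\Big\}. \tag{8}
$$

These bounds extend to $t=0$ by continuity.

Write $t=\sin^2\omega$ with $0<\omega\le\pi/2$. Then $\psi$ is the Fejér kernel:

$$
\psi(t)=\frac{\sin^2n\omega}{n^2\sin^2\omega},\qquad1-\psi(t)=\frac2{n^2}\sum_{i,j=1}^n\sin^2\big((i-j)\omega\big).
$$

These formulas give the bounds on $\psi$ and show $\phi(t)\le1/t$. We also have $\sin^2(j\omega)\le j^2t$ and $\frac2{n^2}\sum_{i,j}(i-j)^2=\frac{n^2-1}3$, so $\phi(t)\le n^2$.

For the lower bound, if $n^2t\ge2$ then $1-\psi(t)\ge\frac12$. Otherwise $\sin\omega<\sqrt2/n\le\sin\frac\pi{2n}$, so $n\omega<\pi/2$. In that case $\sin^2(j\omega)\ge\frac4{\pi^2}j^2t$ for $|j|<n$, and

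$$
1-\psi(t)\ge\frac4{\pi^2}\cdot\frac{n^2-1}3\,t\ge\frac{n^2t}{10}.
$$

This proves (8).

All roots of $\mathsf T_n(1-2t)$ are positive, so its coefficients alternate in sign. Their absolute values sum to $\mathsf T_n(3)\le6^n$. Hence

$$
\sum_i|c_i|\le\frac{6^n}{2n^2}. \tag{9}
$$

### A.4 Proof of Proposition 3

Let $\bar H(u)$ be the average of $b$ independent copies of $\hat H(u)$. Using fresh samples throughout, each worker computes

$$
z_0=S(v),\qquad z_i=S\big(\bar H(z_{i-1})\big)\quad(1\le i\le n-2).
$$

It then sends $\sum_ic_iz_i$. This takes at most $(2n-3)b\le K$ queries. Let $\hat P(v)$ be the average of the $M$ messages.

By the tower property, $\mathbb Ez_i=G^is(H)v$ with $G=s(H)H$. Thus $P=\phi(G)s(H)$ and $I-PH=\psi(G)$.

Let $h$ be an eigenvalue of $H$ and put $t=hs(h)$, which lies in $[0,1]$ by (7). By (8), the corresponding eigenvalue of $P$ lies between $\frac1{10}$ and $1$ times $\min\{1/h,\,n^2s(h)\}$. By (7),

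$$
\frac1{3(h+\lambda)}\le n^2s(h)\le\frac1\lambda .
$$

This proves (a). Part (b) follows from

$$
(h+\lambda)\psi(t)^2\le\frac1{n^2s(h)}+\lambda\le\frac{4(h+\theta)}{n^2}.
$$

For (c), inequality (6) and $A\succeq\theta I$ give

$$
\mathbb E\|\bar H(u)\|^2_{A^{-1}}\le\|Hu\|_{A^{-1}}^2+\frac\rho{b\theta}\|u\|_A^2\le\gamma\|u\|_A^2 .
$$

With (7), this yields $\mathbb E\|z_i\|_A^2\le\gamma^i\|v\|_{A^{-1}}^2$. The messages are independent and identically distributed given $v$. The triangle inequality in mean square, (9) and (5) then give

$$
\mathbb E\|\hat P(v)-Pv\|_A^2\le\frac1M\cdot\frac{36^n\gamma^{n-2}}{4n^4}\|v\|_{A^{-1}}^2\le\frac{324}{n^4}\|v\|_{A^{-1}}^2 .\qquad∎
$$

### A.5 Proof of the upper bound in Theorem 2

The output zero has error at most $LB^2/2$, so we only need to attain the other term of the minimum. Apply Proposition 3 with

$$
\lambda=2^{17}\Lambda+\frac\rho{MK}+\frac\sigma{B\sqrt{MK}} .
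$$

Then $\lambda B^2/R^2$ is at most a constant times that term. Write $\bar g(x)$ for the average of $MK$ queries at $x$, which takes one round.

**Round 1.** We find $x_1$ such that $e_1=x_1-x^*$ satisfies

$$
\mathbb E\|e_1\|_A^2\le12\,\theta B^2 . \tag{10}
$$

If $\theta\ge2L$, take $x_1=0$. Otherwise each worker runs (3) on $F$ from zero with $T=K$, $\chi=1$ and $\epsilon=\theta$, and $x_1$ is the average. Lemma 1 applies by (4).

The mean of each run equals the run with exact gradients, so $\|\mathbb Ee_1\|_A^2\le2\theta B^2$. The variance of $x_1$ in the same norm is at most

$$
\frac2M\Big(\theta B^2+\frac{4\sigma^2}{\theta K}\Big)\le10\,\theta B^2,
$$

because $\sigma^2/(MK)\le\lambda^2B^2$. This proves (10).

**Rounds 2 and 3.** Compute $\bar g(x_1)=He_1+\zeta$, and then $x_2=x_1-\hat P(\bar g(x_1))$.

We first check that $\rho\theta/(MK)\le4\lambda^2$. For $n=2$ this follows from $\lambda\ge\rho/(MK)$. For $n\ge3$, (5) gives $M\ge36^{n-2}\rho/(K\theta)$, so

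$$
\frac{\rho\theta}{MK}\le\frac{n^4\lambda^2}{36^{n-2}}\le4\lambda^2 .
$$

Hence (2) and (10) give $\mathbb E\|\zeta\|^2\le49\lambda^2B^2$. Now write

$$
x_2-x^*=(I-PH)e_1-P\zeta-\big(\hat P(\bar g(x_1))-P\bar g(x_1)\big).
$$

We bound the mean square of each term in the norm of $H+\lambda I$.

- By (b) and (10), the first is at most $48\lambda B^2$.
- By (a), the second is at most $\frac2\lambda\mathbb E\|\zeta\|^2\le98\lambda B^2$.
- By (c), the third is at most $324n^{-4}\big(\mathbb E\|e_1\|_A^2+\mathbb E\|\zeta\|^2/\theta\big)\lesssim\lambda B^2$.

Therefore

$$
\mathbb E\|x_2-x^*\|_{H+\lambda I}^2\lesssim\lambda B^2 . \tag{11}
$$

If $R\in\{3,4\}$, output $x_2$.

**Remaining rounds.** For $R\ge5$, let $T=\lfloor(R-3)/2\rfloor\ge R/6$. The server runs (3) from $x_2$ with $g_t=\hat P(\bar g(y_t))$.

We analyze this iteration in the coordinates $P^{-1/2}x$. There the Hessian is $Q=PH\preceq I$, the gradient estimate $P^{-1/2}g_t$ is unbiased, and the squared gradient norm is $\|\nabla F\|_P^2$.

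By (a), $P^{-1}\preceq30A$ and $A^{-1}\preceq30P$. So (c) gives $\mathbb E\|\hat P(v)\|_{P^{-1}}^2\le\chi\|v\|_P^2$ with the universal constant $\chi=1+900\cdot324/16$. Using (2) and $P\preceq I/\lambda$,

$$
\mathbb E\|g_t\|_{P^{-1}}^2\le\chi\|\nabla F(y_t)\|_P^2+\chi\,\frac{\rho\|y_t-x^*\|_H^2+\sigma^2}{MK\lambda}.
$$

Apply Lemma 1 conditionally on $x_2$, with $\beta=1$, $r=\chi\rho/(MK\lambda)$, $\tau^2=\chi\sigma^2/(MK\lambda)$ and

$$
\epsilon=\frac{4\chi^2}{T^2}+\frac{4r}T+\frac\sigma{\lambda B\sqrt{MKT}} .
$$

By (a) and (11), the initial distance satisfies $\mathbb E\|x_2-x^*\|_{P^{-1}}^2\lesssim\lambda B^2$. We conclude that

$$
\mathbb E\,F(\hat x)\lesssim\frac{\lambda B^2}{T^2}+\frac{\rho B^2}{MKT}+\frac{\sigma B}{\sqrt{MKT}}\lesssim\frac{\Lambda B^2}{R^2}+\frac{\rho B^2}N+\frac{\sigma B}{\sqrt N}.\qquad∎
$$

## B Lower bounds

### B.1 Parallel queries reduce to polynomials

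**Lemma 6.** *Fix $H_0\succ0$ on $\mathbb R^k$, a vector $x_0^*\in\mathbb R^k$, and integers $N,T\ge0$. Let $U$ be a Haar orthogonal matrix on $\mathbb R^{km}$, and set*

$$
H=U(H_0\otimes I_m)U^\top,\qquad x^*=U(x_0^*\otimes\mathbf e_1).
$$

*Let $\Pi_i$ be the eigenprojections of $H$. For large enough $m$, the following holds for every deterministic algorithm that makes at most $N$ exact gradient queries in $T$ parallel batches. With probability at least $1/2$, there is a polynomial $\pi$ of degree at most $T$, with $\pi(0)=1$, such that*

$$
\|\Pi_i(\hat x-x^*)\|^2\ge\tfrac12\|\Pi_i\pi(H)x^*\|^2\quad\text{for all }i .
$$

*Proof.* Let $\mathcal K_t=\operatorname{span}(Hx^*,\dots,H^tx^*)$, with $\mathcal K_0=\{0\}$. Treat the output as the only query of batch $T+1$. We reveal information gradually while maintaining an $H$-invariant subspace $\mathcal S$, initially $\{0\}$.

Process the queries of batch $t$ one at a time. For each query, let $v$ be its normalized component orthogonal to $\mathcal V=\mathcal S+\mathcal K_{t-1}$. If that component is zero, skip the query. Otherwise reveal all the vectors $\Pi_iv$ and add them to $\mathcal S$. After batch $t\le T$, reveal $H^tx^*$.

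Every query $x$ of batch $t$ now lies in $\mathcal S+\mathcal K_{t-1}$. Its answer $Hx-Hx^*$ can therefore be computed from the revealed vectors, and so can the queries of the next batch.

Along with each revealed vector, reveal its image under $U^\top$. The process is then a sequence of evaluations of $U$ or $U^\top$ at vectors determined by the past. By invariance of Haar measure, $U$ remains conditionally Haar among the orthogonal maps that agree with these evaluations. So each $U^\top v$ is conditionally uniform on the unit sphere of $(U^\top\mathcal V)^\perp$.

The dimension of $\mathcal V$ is at most $q=k(N+1)+T$, which does not depend on $m$. Hence

$$
\mathbb E\langle v,\Pi_ix^*\rangle^2\le\frac{\|\Pi_ix^*\|^2}{km-q}.
$$

Each eigenspace meets $\mathcal V^\perp$ in dimension at least $m-q$. So $\|\Pi_iv\|^2\ge1/(2k)$ with probability tending to one as $m\to\infty$, uniformly over algorithms.

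Since $v\perp\mathcal S$ and $\mathcal S$ is invariant, the normalized vectors $\Pi_iv$ extend an orthonormal basis of $\mathcal S$. A union bound over the at most $k(N+1)$ basis vectors shows that, for large $m$, with probability at least $1/2$,

$$
\|\Pi_{\mathcal S}\Pi_ix^*\|^2\le\tfrac12\|\Pi_ix^*\|^2\quad\text{for all }i .
$$

Finally, $\hat x\in\mathcal S+\mathcal K_T$, so $\hat x-x^*\in\mathcal S-\pi(H)x^*$ for a polynomial $\pi$ as stated. The projection onto $\mathcal S^\perp$ commutes with $H$ and with each $\Pi_i$. Applying it to $\Pi_i(\hat x-x^*)$ proves the lemma. ∎

We apply the lemma to the classical path function [17]. With $k=T+1$ and the constant $x_0=B/\sqrt k$, let

$$
F_0(x)=\frac\ell8\sum_{i=1}^k(x_i-x_{i-1})^2 . \tag{12}
$$

Its Hessian $H_0$ is tridiagonal with $0\prec H_0\preceq\ell I$. Its minimizer $x_0^*$ has all coordinates equal to $B/\sqrt k$, and $H_0x_0^*$ is a multiple of $\mathbf e_1$.

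It follows that $(I-\pi(H_0))x_0^*$ has last coordinate zero. By Cauchy–Schwarz, any such point has $F_0\ge\ell B^2/(8k^2)$. Lemma 6 therefore gives, for every algorithm with $T$ batches,

$$
\mathbb E\,F(\hat x)\ge\frac{\ell B^2}{32(T+1)^2}. \tag{13}
$$

### B.2 Proof of the lower bound in Theorem 2

Let $\xi\sim\mathrm{Bernoulli}(p)$, $X=\xi H^{1/2}/\sqrt p$ and $y=Xx^*$. Then $g(x)=(\xi/p)H(x-x^*)$. If $H\preceq\ell I$, this instance is admissible whenever

$$
\ell\le L\quad\text{and}\quad(1-p)\ell\le p\rho .
$$

Let $D_r$ be the largest number of awake queries of any worker in round $r$, and put $D=\sum_rD_r$. Condition on all the variables $\xi$ and on the algorithm's seed, which are independent of $U$.

Assign a worker's $j$-th awake query in round $r$ to batch $D_1+\dots+D_{r-1}+j$. Sleeping queries return zero, so each awake query depends only on answers from earlier batches. The algorithm has become a deterministic exact-gradient algorithm with $D$ batches. By (13), for every integer $T\ge0$,

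$$
\mathcal E^*\ge\Pr(D\le T)\,\frac{\ell B^2}{32(T+1)^2}. \tag{14}
$$

We use four instances, the first three of this form.

**Exact gradients.** Take $p=1$, $\ell=L$ and $T=KR$. This gives $\mathcal E^*\gtrsim LB^2/(KR)^2$.

**No awake sample.** Take $p=1/(2N)$, $\ell=\min\{L,p\rho\}$ and $T=0$. Then $\Pr(D=0)\ge1/2$, so $\mathcal E^*\gtrsim\min\{L,\rho/N\}B^2$.

**The luckiest worker.** Take

$$
p=\min\{J/K,\ L/\rho\},\qquad\ell=p\rho . \tag{15}
$$

Then $Kp=J/\nu_J$. We claim that $\mathbb ED_r\le4J$. This is clear if $J=K$.

If $J<K$, put $z=4\nu_J\ge4$. Maximality of $J$ gives $M<(2\nu_{J+1})^J\le z^J$. By Jensen's inequality,

$$
z^{\mathbb ED_r}\le\mathbb Ez^{D_r}\le M(1+pz)^K\le z^Je^{4J}.
$$

So $\mathbb ED_r\le J+4J/\ln4\le4J$. Markov's inequality now gives $\Pr(D\le8JR)\ge1/2$, and (14) yields

$$
\mathcal E^*\gtrsim\frac{\ell B^2}{J^2R^2}=\min\Big\{\frac L{J^2},\frac\rho{KJ}\Big\}\frac{B^2}{R^2}.
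$$

**Additive noise.** For $\sigma>0$, take $d=1$, $x^*=\pm B$ and $H=\min\{L,\sigma/(2B\sqrt N)\}$. Use the constant feature $\sqrt H$ and Gaussian label noise of variance $\sigma^2/H$.

The two possible transcripts have Kullback–Leibler divergence at most $2NH^2B^2/\sigma^2\le1/2$. By Pinsker's inequality, for one of the two signs we have $|\hat x-x^*|\ge B$ with probability at least $1/4$. So $\mathcal E^*\ge HB^2/8\gtrsim\min\{LB^2,\sigma B/\sqrt N\}$.

The largest of these four bounds is at least a constant times the expression in Theorem 2. ∎

### B.3 Proof of Proposition 4

Use $p$ and $\ell$ from (15), and let $k=8JR+1$. Since $K\ge9RJ^2$, we have $kp\le1$. Let $x^*\in\mathbb R^k$ have all coordinates equal to $B/\sqrt k$.

For each $i\le k$, draw the feature vector $\frac{\sqrt\rho}2(\mathbf e_i-\mathbf e_{i-1})$ with probability $p$, where $\mathbf e_0=0$. With the remaining probability, draw zero. The label is the inner product of the feature with $x^*$. The objective is then (12). Condition (2) holds with $\sigma=0$, because every feature has squared norm at most $\rho/2$.

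Give each worker a counter $j$, initially zero. Increase it whenever that worker draws sample $j+1$, and set all counters to their maximum after each round. By induction, everything available to a worker is supported on its first $j$ coordinates.

Given the past, each query increases the counter with probability at most $p$. The calculation following (15) therefore applies, and the final counter is at most $8JR$ with probability at least $1/2$. On that event $\hat x_k=0$, so $F(\hat x)\ge\ell B^2/(8k^2)$. ∎

## C Proof of Theorem 5

**Upper bound.** When $\sigma=0$, the method of Appendix A.5 depends on $B$ only through the query scale $\alpha$. Fix that scale using the distance bound $2B$. All other estimates then hold with $B$ replaced by the actual initial distance $\Delta\le2B$.

Strong convexity shows that after $R_1\ge3$ rounds,

$$
\mathbb E\|\hat x-x^*\|^2\lesssim\frac1\mu\Big(\frac\Lambda{R_1^2}+\frac\rho{MKR_1}\Big)\Delta^2 .
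$$

This is at most $\Delta^2/2$ for $R_1=\lceil CR_0\rceil$. Project the output onto the ball of radius $B$ and restart from it. The projection does not increase the distance to $x^*$, and it keeps that distance at most $2B$. After $R$ rounds the error is at most $2^{-\lfloor R/R_1\rfloor}B^2$.

**Lower bound.** One of the two summands of $\Lambda$ is at least $\Lambda/2$. If it is the first, use the exact-gradient instance of Appendix B.2 and put $j=K$. Otherwise use (15) and put $j=J$. In both cases,

$$
\ell/j^2\ge\Lambda/2\ge4\mu,\qquad\Pr(D\le T)\ge\tfrac12\quad\text{for }T=8jR .
$$

Let $h_0,\dots,h_T$ be the extremal points of the Chebyshev polynomial of degree $T$ on $[\mu,\ell]$, and let $l_i$ be their Lagrange basis polynomials. The signs of $l_i(0)$ alternate, so

$$
\Gamma:=\sum_i|l_i(0)|=\mathsf T_T\Big(\frac{\ell+\mu}{\ell-\mu}\Big)\le\Big(\frac{\sqrt\ell+\sqrt\mu}{\sqrt\ell-\sqrt\mu}\Big)^T\le e^{4T\sqrt{\mu/\ell}} .
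$$

Take $H_0=\operatorname{diag}(h_i)$, and let the squared coordinates of $x_0^*$ be $B^2|l_i(0)|/\Gamma$. If $\pi$ has degree at most $T$ and $\pi(0)=1$, then $\sum_il_i(0)\pi(h_i)=1$. Cauchy–Schwarz gives $\|\pi(H_0)x_0^*\|^2\ge B^2/\Gamma^2$.

Lemma 6 and the batching argument of Appendix B.2 now yield

$$
\mathbb E\|\hat x-x^*\|^2\ge\frac{B^2}{8\Gamma^2}\ge\frac{B^2}8e^{-CR\sqrt{\mu/\Lambda}} .
$$

For the other term of $R_0$, take $d=1$, $H=\mu$ and $p=\mu/(\mu+\rho)$, with $x^*=\pm B$ chosen uniformly. This instance is admissible. No query is awake with probability $(1+\mu/\rho)^{-N}\ge e^{-N\mu/\rho}$, and on that event the expected squared error is at least $B^2$.

The larger of these two bounds is at least $cB^2e^{-CR/R_0}$. ∎
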